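# Asymmetric Polymatroids for Local Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Didelez (2006) described local independence between stochastic processes by left and right versions of the graphoid axioms. For ordinary conditional independence, Shannon's inequalities provide a stronger calculus than the semigraphoid axioms. For processes they give a different system for each number of time slices, and we show that no fixed number is representative. Our main result is that the linear inequalities between transfer entropies which they yield for *every* number of slices are exactly the consequences of three axioms in which time does not appear. These inequalities are therefore decided by a single linear program. The axioms involve conditioning on entire trajectories, and they give a new right decomposition rule which shows that such conditioning cannot simply be omitted. For three processes they determine, up to closure, which transfer entropies are possible.

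## 1 INTRODUCTION

Local independence (Schweder, 1970; Aalen, 1987) says that the past of one process is irrelevant to the intensity of another. Didelez (2006) asked which of the graphoid axioms survive in this asymmetric setting. Her asymmetric graphoids have since been used for Markov properties, faithfulness and structure learning (Didelez, 2008; Mogensen et al., 2018; Mogensen, 2023; Manten et al., 2025).

For random variables, the semigraphoid axioms are consequences of Shannon's inequalities, which say that entropy is a polymatroid. These inequalities also yield many further rules, and their consequences can be found by linear programming (Yeung, 1997; Studený, 2005). We ask what the corresponding calculus is for local independence.

Informally, $A\not\to B\mid C$ holds when the transfer entropy

$$T(A\to B\mid C)=\sum_{\text{time}} I(\text{present of }B;\ \text{past of }A\mid \text{past of }B,C)$$

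vanishes (Massey, 1990; Schreiber, 2000). We can cut time into $N$ slices and apply Shannon's inequalities to the slices. A law for continuous time has to survive $N\to\infty$, and its proof may involve arbitrary time shifts between the processes. It is thus not evident that the laws obtained in this way have a finite description, or that they can be recognized by an algorithm. We prove both (Theorem 4.6 and Corollary 4.7).

As an example of such a law, let $a,b$ be two treatment processes, $e$ a relapse process and $c,d$ two biomarkers. One study records $c$. It finds that the treatments are irrelevant to $c$ and $e$, and that $c$ is irrelevant to treatment $a$. A second study records $d$ and finds the same with $d$ and $b$. Each marker may still drive the other treatment. Nevertheless,

$$\begin{gathered}ab\not\to ce,\quad ab\not\to de,\quad c\not\to a\mid be,\quad d\not\to b\mid ae\\ \Longrightarrow\quad ab\not\to e,\end{gathered}\tag{1}$$

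so no spurious effect appears when both markers are ignored. Here and below, juxtaposition denotes union.

The quantities in our axioms are causally conditioned entropies (Kramer, 1998), and the validity of the axioms is classical. One of them combines the conservation of directed information (Massey and Massey, 2005) with the equivalence of Granger and Sims causality (Sims, 1972; Chamberlain, 1982; Gouriéroux et al., 1987). Particular identities and inequalities have been derived by hand (e.g. Amblard and Michel, 2013; Derpich and Østergaard, 2021). The closest general method is that of Li (2021, Remark 4), who replaces each sequence by its past, present and future at a random time and imposes Csiszár's sum identity. This gives a sound test whose size does not depend on $N$. To our knowledge, no such test has previously been shown to capture all that Shannon's inequalities imply about transfer entropies.

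Section 2 introduces transfer entropy in continuous and discrete time. Section 3 gives the axioms and their consequences for local independence. Completeness is proved in Section 4.

## 2 TRANSFER ENTROPY

### 2.1 MULTI–STATE PROCESSES

Let $V$ have $n\ge2$ elements. By a *composable process* we mean a jump process $\mathbf Y=(Y_b)_{b\in V}$ on $[0,\tau]$ with finite state spaces, independent initial states, no simultaneous jumps and bounded intensities. It need not be Markov.

Let $\lambda_{b,y}(t)$ be the intensity of a jump of $Y_b$ into $y$, and let $\mathcal F^C_t$ be the history of $\mathbf Y_C$. For $b\in C$, the intensity within the subprocess $\mathbf Y_C$ is $\lambda^C_{b,y}(t)=E(\lambda_{b,y}(t)\mid\mathcal F^C_{t^-})$ (Andersen et al., 1993). For disjoint $A,B,C$, local independence $A\not\to B\mid C$ means that $\lambda^{ABC}_{b,y}=\lambda^{BC}_{b,y}$ almost everywhere, for all $b\in B$ and all $y$.

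**Definition 2.1** *Transfer entropy*
With $\varphi(x)=x\log x-x+1$, put

$$h_b(C)=E\int_0^\tau\sum_{y\ne Y_b(t^-)}\varphi\big(\lambda^C_{b,y}(t)\big)\,dt. \tag{2}$$

The transfer entropy is $T(A\to B\mid C)=\sum_{b\in B}\{h_b(ABC)-h_b(BC)\}$.

This is the usual notion for jump processes (Spinney et al., 2017). As $\varphi$ is strictly convex, it is nonnegative and vanishes exactly when $A\not\to B\mid C$.

### 2.2 TIME SLICES

Consider variables $X_{b,t}$, $b\in V$, $t=1,\dots,N$, and write $X_C^t$ for those of the components $C$ up to time $t$. We call $N$ the *horizon*. A *polymatroid* on these variables is a nondecreasing submodular set function $H$ with $H(\emptyset)=0$. We use the notation of entropy for it. Its *profile* is

$$\rho(u)=H(X_b^{u_b},\,b\in V),\qquad u\in\{0,\dots,N\}^V .$$

A profile vanishes at $0$ and is nondecreasing and submodular. The last property is equivalent to the increments in each coordinate being nonincreasing in every other coordinate (Topkis, 1978). Conversely, every such $\rho$ is a profile: assign to a set of variables the value $\rho(u)$, where $u_b$ is the latest time at which $b$ occurs in the set, or $0$ if it does not occur.

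As a counterpart of composability, the components take turns within each slice, in a fixed order. For disjoint $C,D$ and $b\in C$, put

$$g_b(C|D)=\sum_{t=1}^N H\big(X_{b,t}\mid X_C^{t-1},\,X^t_{\{a\in C:\,a<b\}},\,X_D^N\big). \tag{3}$$

Thus $C$ is known up to the present, whereas the entire trajectory of $D$ is known. Each summand is an increment of $\rho$ in coordinate $b$. We abbreviate $g_b(C)=g_b(C|\emptyset)$ and set

$$T(A\to B\mid C)=\sum_{b\in B}\{g_b(BC)-g_b(ABC)\}. \tag{4}$$

**Definition 2.2** *Shannon type*
Let $\mathcal G_N$ be the cone of all arrays (3) arising from polymatroids. A homogeneous linear inequality is *of Shannon type at horizon $N$* if it holds on $\mathcal G_N$.

Equivalently, the inequality is a nonnegative combination of Shannon's basic inequalities for the $nN$ variables.

## 3 ASYMMETRIC POLYMATROIDS

**Definition 3.1** *Asymmetric polymatroid*
Let $g_b(C|D)$ be real numbers, indexed by disjoint $C,D\subset V$ and $b\in C$, and put $r(C)=\sum_{b\in C}g_b(C)$. They form an asymmetric polymatroid if the following hold.

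*Nonnegativity:* $g_b(C|D)\ge0$.

*Monotonicity:* $g_b(C|D)\ge g_b(C'|D')$ whenever $D\subset D'$ and $CD\subset C'D'$.

*Conservation:* $\sum_{b\in C}g_b(C|D)=r(CD)-r(D)$.

We denote the cone of these arrays by $\mathcal G$ and define their transfer entropies by (4).

We have $\mathcal G_N\subset\mathcal G$, since conditioning lowers $H$ and conservation is the chain rule. For $g\in\mathcal G$ the function $r$ is submodular, because $r(bD)-r(D)=g_b(b|D)$ is nonincreasing in $D$.

**Proposition 3.2** *Soundness in continuous time*
The transfer entropies of a composable process are those of an asymmetric polymatroid.

**Proof:** Let $P$ be the law of the process. Let $Q$ have the same initial distribution and independent components, each jumping to every other state at rate one. By Jacod's likelihood formula (Andersen et al., 1993), the relative entropy of $P$ with respect to $Q$ on $\mathcal F_\tau^C$ is $\sum_{b\in C}h_b(C)$. Call it $R$ when $C=V$.

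Cut $[0,\tau]$ into $N=2^m$ equal intervals and let $X_{b,k}$ be the path of $Y_b$ on the $k$th one. Let $-\rho(u)$ be the relative entropy on $\sigma(X_b^{u_b},b\in V)$. Since $Q$ is a product, the mixed second differences of $-\rho$ are conditional mutual informations. Hence $\rho$ is submodular. The sums (3) of its increments satisfy monotonicity and conservation, and lie in $[-R,0]$. Adding $R$ to a subsequential limit gives an element of $\mathcal G$. It remains to show that $-g_b(C)\to h_b(C)$.

Omitting the current slices of the components $a<b$ from the conditioning can only lower $-g_b(C)$. After this omission, Jacod's formula identifies the $k$th summand, $k\ge2$, with the part of (2) over the $k$th interval, except that $\mathcal F^C_{t^-}$ is replaced by $\mathcal F^C_{t_N}\vee\mathcal F^b_{t^-}$. Here $t_N$ is the last grid point before $t$. These $\sigma$–fields increase to $\mathcal F^C_{t^-}$, so martingale convergence and bounded convergence give $\liminf(-g_b(C))\ge h_b(C)$. For every $N$, the sums of $-g_b(C)$ and of $h_b(C)$ over $b\in C$ agree. Convergence follows. ∎

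### 3.1 PROPERTIES OF LOCAL INDEPENDENCE

We first check that the axioms account for $\delta$–separation. Given a directed graph, restrict it to the ancestral set $\mathrm{An}(ABC)$, delete the edges leaving $B$, and moralize. Then $C$ *$\delta$–separates* $A$ from $B$ if it separates them in the resulting undirected graph. Write $\mathrm{cl}(k)$ for $k$ together with its parents. The following is an analogue of a bound of Kenig (2021) for d–separation.

**Proposition 3.3** *Local implies global Markov property*
If $C$ $\delta$–separates $A$ from $B$, then every $g\in\mathcal G$ satisfies

$$T(A\to B\mid C)\le\sum_{k\in V}T\big(V\setminus\mathrm{cl}(k)\to k\mid\mathrm{pa}(k)\big).$$

**Proof:** Denote the $k$th summand by $e_k$. The values of $g_k$ on supersets of $\mathrm{cl}(k)$ differ by at most $e_k$. Let $U=\mathrm{An}(ABC)$, let $A'$ consist of the nodes reachable from $A$ in the moral graph without meeting $C$, and let $Z=U\setminus A'BC$. For $k\in U$, the set $\mathrm{cl}(k)$ lies in $A'BC$ or in $ZBC$. The former holds for $k\in A'$ and the latter for $k\in ZB$. Expand

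$$0\le r(A'BC)+r(ZBC)-r(U)-r(BC)$$

as a sum over $k$. Each $k\notin B$ contributes at most $e_k$, and each $k\in B$ at most $e_k-\{g_k(BC)-g_k(ABC)\}$. ∎

Right decomposition, the passage from $A\not\to BD$ to $A\not\to D$, fails in general. Proposition 4.9 of Didelez (2006) allows it when $B\not\to A\mid D$. We now show that each member of $A$ may use a different set $B$.

**Proposition 3.4** *Right decomposition with several witnesses*
Let $A,D$ be disjoint and, for each $a\in A$, let $B_a$ be disjoint from $AD$. Every $g\in\mathcal G$ satisfies

$$T(A\to D)\le\sum_{a\in A}\big\{T(A\to B_aD)+T(B_a\to a\mid AD\setminus a)\big\}.$$

In particular, (1) holds for all composable processes.

**Proof:** Conservation gives the Sims form of the transfer entropy,

$$T(A\to D)=\sum_{a\in A}\{g_a(AD)-g_a(A|D)\}, \tag{5}$$

whose terms are nonnegative. By monotonicity, the term of $a$ is at most

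$$\{g_a(AD)-g_a(AB_aD)\}+\{g_a(AB_aD)-g_a(A|B_aD)\}.$$

The first bracket is $T(B_a\to a\mid AD\setminus a)$. The second is one term of (5) for $T(A\to B_aD)$. ∎

Transfer entropies involve only the numbers $g_b(C)$. One might therefore hope to work with these alone, requiring that they decrease in $C$ and that $r$ obey the laws of entropy. This is not enough.

**Proposition 3.5** *Conditioning on the past is insufficient*
There are numbers $g_v(C)\ge0$, nonincreasing in $C$, which violate (1) although $r$ is the entropy function of five discrete random variables.

**Proof:** Let $[S]$ be the indicator of $S\subset C$, and put

$$g_a(C)=2-[bde],\qquad g_b(C)=2-[ace],\qquad g_c(C)=g_d(C)=3,$$

$$g_e(C)=6-2[c]-2[d]-[ab](1-[c])(1-[d]).$$

These are nonincreasing, the four premises of (1) hold, and $T(ab\to e)=1$. Summation gives $r=r_{abe}+r_{abcde}+2r_{ce}+2r_{de}$, where $r_S(C)=|S\cap C|-[S]$. Now $r_S$ is the entropy function, in bits, of fair bits indexed by $S$ and conditioned to have even sum. Independent copies realize $r$. ∎

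### 3.2 THREE COMPONENTS

For $n=3$, all transfer entropies are determined by the nine numbers $T(a\to c)$ and $T(ab\to c)$. Here the axioms leave nothing out.

**Proposition 3.6** *The possible transfer entropies*
For $n=3$, the closure of the set of transfer entropies of composable processes is the cone defined by

$$0\le T(a\to c)\le T(ab\to c),$$

$$T(a\to c)+T(b\to c)-T(ab\to c)\le T(a\to b\mid c)+T(b\to a\mid c), \tag{6}$$

for all labellings $a,b,c$ of the components.

**Proof:** The first line is monotonicity, and (6) says that $r(ac)+r(bc)\ge r(abc)+r(c)$.

For the converse, call a finite sequence of finitely valued variables, each announced by one component, an *experiment*. Its transfer entropy from $A$ to $c$ is the sum, over the announcements of $c$, of their mutual information with the earlier announcements of $A$ given those of $c$. Reserve a time interval for each announcement, during which the component adds the value to its state when an independent exponential clock rings. This is a composable process. As the clock rates tend to infinity, its transfer entropies tend to those of the experiment.

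Transfer entropies add over independent experiments. They can also be multiplied by any $w>0$ in the limit, by a device of Zhang and Yeung (1997). All components announce a common flag, raised with probability $w/m$, and run $m$ independent copies if it is raised. The contribution of the flag vanishes as $m\to\infty$.

For each $c$, the triple $(T(a\to c),T(b\to c),T(ab\to c))$ is a nonnegative combination of the *flows* $(1,0,1)$, $(0,1,1)$ and the vectors $(0,0,1)$, $(1,1,1)$. Let $\alpha$ be the total weight of $(0,0,1)$ over all three components, $\beta_c$ the weight of $(1,1,1)$ at $c$, and $\nu_c$ the total weight of the flows between $a$ and $b$. Then (6) reads $\beta_c\le\alpha+\nu_c$.

A flow from $a$ to $b$ is realized when $a$ announces a fair bit and $b$ repeats it. If $c$ then repeats it too, this adds $(1,1,1)$ at $c$. The vector $(0,0,1)$ is realized when two components announce independent fair bits and the third announces their sum modulo 2. Afterwards any component may announce both bits, which adds $(1,1,1)$ at that component. Mix these experiments so that each $c$ makes its optional announcement in the proportion $\beta_c/(\alpha+\nu_c)$, read as $0$ if the denominator vanishes. ∎

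## 4 COMPLETENESS

We now show that Shannon's inequalities imply nothing beyond Definition 3.1 that holds at all horizons. This cannot be done by fixing a large horizon. To see why, write

$$I(a;b)=T(a\to b)+T(b\to a),\qquad \tilde g_b(C)=g_b(C)-g_b(b|V\setminus b).$$

The first is the mutual information of two trajectories. By conservation, the second equals $T(V\setminus C\to b\mid C\setminus b)+T(b\to V\setminus b)$.

**Proposition 4.1** *No horizon is representative*
Let $V=\{1,2,3,4\}$ and $m\ge1$. The inequality between transfer entropies

$$\tilde g_2(2)\le m\,\{\tilde g_2(124)+\tilde g_4(234)+I(1;2)+I(3;4)\}$$

is of Shannon type at all horizons $N\le m$, and fails for binary variables at every horizon $N>m$.

**Proof:** Subtracting $\sum_bH(X_b^{u_b}\mid X^N_{V\setminus b})$ from a profile gives another profile and changes neither side. So we may assume $\tilde g=g$. The chain rule gives

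$$H(X_2^t)\le I(1;2)+H(X_2^t\mid X_1^N)\le I(1;2)+H(X_4^{t-1})+g_2(124),$$

and likewise $H(X_4^t)\le I(3;4)+H(X_2^t)+g_4(234)$. Induction on $t$ proves the first claim.

For the second, let all $X_{1,t}$, $X_{3,t}$ and an unobserved $X_{4,0}$ be independent fair bits. Put $X_{2,t}=X_{4,t-1}+X_{1,t}$ and $X_{4,t}=X_{2,t}+X_{3,t}$ modulo 2. The left side is $N$ bits and the bracket is one bit. ∎

We shall instead approximate a given $g\in\mathcal G$ as $N\to\infty$. This requires a submodular function with slope close to $g_b(C|D)$ wherever the coordinates in $C$ nearly coincide, those in $D$ are far ahead and the others far behind. The extension of $r$ due to Lovász (1983) is submodular, but has kinks at just these places. We replace the kinks by slopes that vary slowly with the logarithms of the gaps between the coordinates.

The array $n-|D|-|C|/2$ is a positive asymmetric polymatroid for which all nontrivial instances of monotonicity are strict. After adding a small multiple of it, we may assume that $g$ has these properties. We fix such a $g$.

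### 4.1 ORDERED PARTITIONS

Take any enumeration $a_1,\dots,a_n$ of $V$ and put $S_i=\{a_1,\dots,a_i\}$. A set $K\subset\{1,\dots,n-1\}$ cuts the enumeration into blocks. If $p<k\le q$, with $p,q$ consecutive in $K\cup\{0,n\}$, let

$$x_k(K)=g_{a_k}(S_q\setminus S_p\,|\,S_p).$$

Put $y_i(K)=\sum_{k\le i}x_k(K)$ and, for $j\notin K$, $\Delta_jy_i(K)=y_i(K\cup\{j\})-y_i(K)$.

We write $[i,j]$ for the integers between $i$ and $j$ inclusive, in either order. A sequence indexed by $0,\dots,n$ is *peaked at $j$* if it vanishes at both ends, is nondecreasing up to $j$, and is nonincreasing from $j$ on.

**Lemma 4.2** *Effect of a cut*

(i) $y_i(K)$ depends on the enumeration only through $S_i$ and the $S_l$, $l\in K$.

(ii) The sequence $(\Delta_jy_i(K))_i$ is peaked at $j$. It vanishes at $i$ if $K$ meets $[i,j]$.

(iii) $\Delta_jy_j(K)$ is positive and nonincreasing in $K$.

**Proof:** Part (i) is immediate. By conservation, $y_i(K)=r(S_i)$ for $i\in K\cup\{0,n\}$. A new cut $j$ with $p<j<q$ raises $x_k$ for $p<k\le j$, lowers it for $j<k\le q$, and changes no other $x_k$. This gives (ii) and the positivity in (iii). By (ii), $y_j$ is nondecreasing in $K$, and $\Delta_jy_j(K)=r(S_j)-y_j(K)$. ∎

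Let $M$ be large and $\varepsilon=1/\log M$. Take independent random variables as follows:

- $\kappa$ has density $\mu(x)=e^{-|x|/M^3}/(2M^3)$;
- $\log\theta$ is uniform on $[\log M,2\log M]$;
- $\xi$ has a fixed smooth density on $\mathbb R^{n-1}$, supported in the unit cube.

Constants in $O(\cdot)$ depend only on $g$ and the last density. For $1\le i,j<n$, put $c_{ij}=i-j$ if $j\le i$ and $c_{ij}=j$ if $j>i$. For fixed $i$, these are distinct integers in $[0,n-1]$ which increase on both sides of $i$. For $s\in\mathbb R^{n-1}$ define the smooth functions

$$z_i(s)=E\,y_i(\{j:s_j>\kappa+\theta c_{ij}+\xi_j\}),\qquad J_{ij}=\partial z_i/\partial s_j,$$

and set $J_{0j}=J_{nj}=0$.

Say that $j$ is *visible from* $i$ at $s$ if $s_l\le s_j-M+1$ for all $l\in[i,j]\setminus\{j\}$. Visibility is reflexive and transitive, and it is a closed condition on $s$. The offsets $c_{ij}$ make $z_i$ depend on visible coordinates only, while nearly preserving Lemma 4.2(ii).

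**Lemma 4.3** *Interpolation between partitions*
Uniformly in $s$:

(i) $z_i(s)=E\,y_i(\{j:s_j>\kappa\})+O(\varepsilon)$.

(ii) $J_{ij}=O(\mu(s_j))$ and $\mu(s_j)=O(J_{jj})$. The first and second derivatives of $J_{ij}$ are $O(\varepsilon\mu(s_j))$.

(iii) $J_{ij}=0$ unless $j$ is visible from $i$, and $\partial J_{ij}/\partial s_l=0$ unless $|s_l-s_j|\le nM^2$.

(iv) $(J_{ij})_i$ is within $O(\varepsilon\mu(s_j))$ of a sequence peaked at $j$.

**Proof:** The offsets $\theta c_{ij}+\xi_j$ are at most $nM^2$, and $\mu\le M^{-3}$. This gives (i). Differentiating for fixed $\theta$ and $\xi$, we get

$$J_{ij}=E\big[\mu(s_j-\theta c_{ij}-\xi_j)\,\Delta_jy_i(K_{ij})\big], \tag{7}$$

where

$$K_{ij}=\{l:w_l>\theta(c_{il}-c_{ij})\},\qquad w_l=s_l-\xi_l-s_j+\xi_j .$$

The first factor in (7) is $(1+O(1/M))\mu(s_j)$. Together with Lemma 4.2(iii), this gives the first two claims of (ii).

Suppose $s-\xi$ moves by at most one in each coordinate. Since $|c_{il}-c_{ij}|\ge1$ for $l\ne j$, the set $K_{ij}$ changes only for $\theta$ in a set of length $O(1)$, which has probability $O(1/M)$. So the expectation over $\theta$ in (7) changes by $O(\mu(s_j)/M)$. Now $J_{ij}$ is the convolution of this expectation with the density of $\xi$, whose derivatives integrate to zero. The last claim of (ii) follows.

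If $l\in[i,j]\setminus\{j\}$ and $s_l>s_j-M+1$, then $w_l>-M\ge\theta(c_{il}-c_{ij})$. Hence $l\in K_{ij}$, and $J_{ij}=0$ by Lemma 4.2(ii). If $|s_l-s_j|>nM^2$, the sign of $s_l-s_j$ alone decides whether $l\in K_{ij}$. This proves (iii).

For (iv), fix $j$ and $\xi$. Outside an event of probability at most $\varepsilon n\log n$, no $|w_l|$ lies between $\theta$ and $n\theta$. In that case, put

$$K=\{l:w_l>n\theta\},\qquad L=\{l\ne j:|w_l|<\theta\}.$$

Then $K_{ij}=K\cup\{l\in L:c_{il}<c_{ij}\}$, that is,

$$K_{ij}=\begin{cases}K\cup\{l\in L:l<j\},&i<j,\\ K\cup\{l\in L:j<l\le i\},&i\ge j.\end{cases}$$

For $i<j$ this is a set $K'\supset K$ that does not depend on $i$. By Lemma 4.2, the numbers $\Delta_jy_i(K')$ are nondecreasing there, and at most $\Delta_jy_j(K')\le\Delta_jy_j(K)$. For $i\ge j$, the number $\Delta_jy_i(K_{ij})$ equals $\Delta_jy_i(K)$ until $i$ reaches an element of $L$, and is zero from then on. Thus $(\Delta_jy_i(K_{ij}))_i$ is peaked at $j$. Such sequences form a convex cone, so (7) gives (iv). ∎

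### 4.2 A SUBMODULAR EXTENSION

For positive $\gamma_1,\dots,\gamma_{n-1}$, put $s_j=\log\gamma_j$ and $\gamma_{[l,m]}=\max_{j\in[l,m]}\gamma_j$. With $W_{ijk}=J_{ij}J_{kj}/J_{jj}$, define

$$F(\gamma)=\sum_i\gamma_iz_i(s)+\sum_{i<j<k}\frac{\gamma_i\gamma_k}{\gamma_j}\,W_{ijk}(s). \tag{8}$$

The first sum supplies the slopes, and the second corrects the signs of the mixed derivatives. Errors are measured by $\omega(x)=\mu(\log x)/x$. This is a probability density on $(0,\infty)$ with

$$\lambda^{-2}\omega(x)\le\omega(\lambda x)\le\lambda^{-1/2}\omega(x),\qquad\lambda\ge1. \tag{9}$$

**Lemma 4.4** *Derivatives of $F$*
Writing subscripts for derivatives in $\gamma$, we have $F_l=z_l+O(\varepsilon)$ and, for $l\le m$,

$$F_{lm}=\sum_{j=l}^m\frac{W_{ljm}}{\gamma_j}+O\big(\varepsilon\,\omega(\gamma_{[l,m]})\big). \tag{10}$$

**Proof:** If $l$ and $m$ are both visible from $i$, then

$$\gamma_i\le\min(\gamma_l,\gamma_m),\qquad\gamma_{[l,m]}=\max(\gamma_l,\gamma_m), \tag{11}$$

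because $[l,m]\subset[l,i]\cup[i,m]$.

*The first sum.* Its derivative in $\gamma_l$ is $z_l+\sum_i(\gamma_i/\gamma_l)J_{il}$, which is $z_l+O(\varepsilon)$ by Lemma 4.3(ii) and (iii). Its second derivative is

$$\frac{J_{lm}}{\gamma_m}+\frac{J_{ml}}{\gamma_l}-1_{\{l=m\}}\sum_i\frac{\gamma_iJ_{il}}{\gamma_l^2}+\sum_i\frac{\gamma_i}{\gamma_l\gamma_m}\frac{\partial^2z_i}{\partial s_l\partial s_m}.$$

For $l<m$, the first two terms are the summands $j=m$ and $j=l$ of (10). For $l=m$, the first three terms give $J_{ll}/\gamma_l+O(e^{-M}\omega(\gamma_l))$. A term of the last sum vanishes unless $l$ and $m$ are visible from $i$. The derivative in it is both $O(\varepsilon\mu(s_l))$ and $O(\varepsilon\mu(s_m))$. By (11), the term is absorbed by the error in (10).

*The second sum.* Fix a term $Z=\gamma_i\gamma_kW_{ijk}/\gamma_j$. It vanishes locally unless $j$ is visible from both $i$ and $k$, so assume that it is. An index visible from neither $i$ nor $k$ is then not visible from $j$, and locally $Z$ does not depend on that coordinate. Hence we need only consider $l,m$ that are each visible from $i$ or from $k$. In particular,

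$$Z_l=\frac{\gamma_i\gamma_k}{\gamma_j\gamma_l}\,O(\mu(s_j))=O(\varepsilon).$$

Moreover,

$$\gamma_{[l,m]}\le\max(\gamma_j,\gamma_l,\gamma_m),\qquad\frac{\gamma_i\gamma_k}{\gamma_j\gamma_l\gamma_m}\le\frac1{\gamma_{[l,m]}}. \tag{12}$$

If $l,m$ are visible from the same index, this follows from (11) and $\gamma_i,\gamma_k\le\gamma_j$. Otherwise, say $l$ is visible from $i$ and $m$ from $k$. Then $[l,m]\subset[l,i]\cup[i,k]\cup[k,m]$ gives the first bound. Since $\gamma_i\le\min(\gamma_j,\gamma_l)$ and $\gamma_k\le\min(\gamma_j,\gamma_m)$, the fraction is at most each of $1/\gamma_j$, $1/\gamma_l$, $1/\gamma_m$, which gives the second.

Expand $Z_{lm}$ by the product rule. First consider the terms in which no derivative falls on $W_{ijk}$. The pair $(l,m)=(i,k)$ gives $W_{ijk}/\gamma_j$, and these are the remaining summands of (10). The pairs $(i,j)$, $(j,j)$ and $(j,k)$ give $O(e^{-M}\omega(\gamma_j))$, and for them $\gamma_{[l,m]}=\gamma_j$.

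Every other term is the fraction in (12) times $O(\varepsilon\mu(s_j))$. By Lemma 4.3(iii), it vanishes unless one of $s_l,s_m$ is within $nM^2$ of $s_j$ and the other is at most $s_j+nM^2$. In that case $\log\gamma_{[l,m]}$ is within $nM^2$ of $s_j$, so $\mu(s_j)=O(\mu(\log\gamma_{[l,m]}))$. By (12), the term is absorbed by the error in (10). ∎

For $u\in\mathbb R^V$, choose the enumeration so that $u_{a_1}\ge\dots\ge u_{a_n}$, and put

$$\gamma_j=u_{a_j}-u_{a_{j+1}},\qquad\bar x_{a_k}(u)=E\,x_k(\{j:\gamma_j>e^\kappa\}).$$

Tied coordinates always fall into the same block. So $\bar x_b$ is well defined and continuous on $\mathbb R^V$.

**Lemma 4.5** *Extension with prescribed slopes*
There is a Lipschitz submodular function $f$ on $\mathbb R^V$ with $f(0)=0$ such that

$$\partial f/\partial u_b=\bar x_b+O(\varepsilon) \tag{13}$$

wherever the coordinates are distinct.

**Proof:** On each chamber $u_{a_1}>\dots>u_{a_n}$, let $f_0(u)=r(V)u_{a_n}+F(\gamma)$, with $F$ built from that enumeration. By Lemmas 4.3(i) and 4.4, $f_0$ satisfies (13). It therefore has a Lipschitz extension to the closed chamber, which vanishes at $0$.

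*Inside a chamber.* For $p<q$,

$$-\frac{\partial^2f_0}{\partial u_{a_p}\partial u_{a_q}}=F_{p,q-1}-F_{p-1,q-1}-F_{p,q}+F_{p-1,q},$$

where terms with an index $0$ or $n$ are zero. Insert (10) and put $\gamma^*=\gamma_{[p,q-1]}$. All error terms are $O(\varepsilon\omega(\gamma^*))$. A summand with $j=p-1$ or $j=q$ is $O(\omega(\gamma_j))$, and by visibility it vanishes unless $\gamma_j\ge e^{M-1}\gamma^*$. By (9) it is also $O(\varepsilon\omega(\gamma^*))$. For $p\le j<q$, the four summands combine to

$$\frac{(J_{pj}-J_{p-1,j})(J_{q-1,j}-J_{qj})}{J_{jj}\,\gamma_j}.$$

By Lemma 4.3(ii) and (iv), this is at least $-O(\varepsilon\omega(\gamma_j))$. It vanishes unless $j$ is visible from $p$ and from $q-1$, and then $\gamma_j=\gamma^*$. Finally, $\gamma^*\ge(u_{a_p}-u_{a_q})/n$. Hence there is a constant $c$, independent of $M$, with

$$\frac{\partial^2f_0}{\partial u_a\partial u_b}\le c\,\varepsilon\,\omega(|u_a-u_b|),\qquad a\ne b. \tag{14}$$

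*Across a wall.* Consider a point at which exactly one gap $\gamma_m$ vanishes. The two adjacent chambers share the sets $S_j$, $j\ne m$. Near this point, $m$ is visible from no other index. So for $i\ne m$, the function $z_i$ equals its limit as $s_m\to-\infty$, which by Lemma 4.2(i) is the same in both chambers.

The terms of (8) without an index $m$ therefore form a smooth function of the other gaps, common to both chambers. The terms with middle index $m$ vanish. Each remaining term is $\gamma_m$ times a function that is locally bounded together with its derivatives in the other gaps. Consequently $f_0$ is continuous across the wall, and so is $\partial f_0/\partial u_a$ for every $a$ outside the tied pair. The pieces thus join to a Lipschitz function on $\mathbb R^V$. For $a$ in the tied pair, (13) and the continuity of $\bar x_a$ bound the jump of $\partial f_0/\partial u_a$ by $c\varepsilon$, after enlarging $c$.

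*Correction.* Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(x)=1+\int_0^x\omega$ for $x>0$. Put

$$f(u)=f_0(u)+c\,\varepsilon\sum_{\{a,b\}}\psi(u_a-u_b).$$

Since $|\psi'|\le2$, the function $f$ satisfies (13). Fix distinct values of all coordinates other than $u_b$, and let $u_b$ increase. By (14), $\partial f/\partial u_a$ is nonincreasing inside the chambers. It is continuous when $u_b$ passes a coordinate other than $u_a$. When $u_b$ passes $u_a$, the correction contributes the jump $-2c\varepsilon$, so it jumps downwards. Integrating in $u_a$ and using the continuity of $f$, we see that $f$ is submodular. ∎

### 4.3 THE MAIN RESULT

**Theorem 4.6** *Completeness of the axioms*
For every number of components, $\mathcal G$ is the closure of $\bigcup_N\mathcal G_N$.

**Proof:** The cone $\mathcal G$ is closed and contains each $\mathcal G_N$. For the converse, take $g$ and $f$ as above, and let

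$$\rho(u)=N^{-1/2}f(N^{-1/2}u),\qquad u\in\{0,\dots,N\}^V .$$

By (13), $N$ times an increment of $\rho$ in coordinate $b$ is within $O(\varepsilon)$ of the average of $\bar x_b$ over the corresponding segment. For segments lying in a wall this follows by continuity. Since $\bar x_b\ge\min g>0$, the function $\rho$ is a profile once $M$ is large.

Consider the $t$th summand of (3), with $N^{3/4}+1\le t\le N-N^{3/4}$. On its segment the coordinates form the groups $D$, $C$ and $V\setminus CD$, in decreasing order. The gaps within groups are at most $N^{-1/2}$, and those between groups are at least $N^{1/4}$. For fixed $M$, it follows that $\bar x_b\to g_b(C|D)$ uniformly on these segments as $N\to\infty$. The other summands total $O(N^{-1/4})$.

The array of $\rho$ is therefore $g+O(\varepsilon)+o(1)$. Let first $N$ and then $M$ tend to infinity. ∎

**Corollary 4.7** *One linear program for all horizons*
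A homogeneous linear inequality in the quantities (3) or (4) is of Shannon type at every horizon if and only if it holds on $\mathcal G$. For rational coefficients this is decided by a linear program in $n3^{n-1}$ variables. Every such inequality between transfer entropies holds for all composable processes.

**Proof:** Combine Theorem 4.6 and Proposition 3.2. ∎

**Remark 4.8** *Time series with instantaneous dependence*
To cover Massey's directed information in all directions, replace $\{a\in C:a<b\}$ in (3) by an arbitrary $S\subset C\setminus b$. Each other component is then unknown, known up to $t-1$, known up to $t$, or known entirely. Require nonnegativity, monotonicity along these four levels, and conservation for every ordering of $C$. Theorem 4.6 holds for these axioms, with two changes to the proof. In $x_k(K)$ take $S=S_{k-1}\setminus S_p$; Lemma 4.2(i) then follows from conservation. Also, $\bar x_a$ may now jump when another coordinate rises past $u_a$. By monotonicity it jumps downwards, which is the direction needed in Lemma 4.5.

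## 5 DISCUSSION

Asymmetric polymatroids do for local independence what polymatroids do for conditional independence. A proof by Shannon's inequalities may shift the processes against each other arbitrarily. If its conclusion concerns transfer entropies and holds at every horizon, Theorem 4.6 shows that three positions suffice: a process is ignored, known up to the present, or known entirely. By Proposition 3.5, the third position carries information that the first two miss.

Completeness is relative to Shannon's inequalities, and the profiles constructed in Section 4 need not be entropies of random variables. For three components this makes no difference to the transfer entropies, by Proposition 3.6. From four components on, the non–Shannon inequality of Zhang and Yeung (1998) constrains $r$ further. The theorem also does not cover rules whose proofs need constants that grow with the horizon, as in Proposition 4.1. We leave open whether a finite set of axioms exists when the quantities themselves involve several prescribed time lags.

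**References**

Aalen, O.O. (1987). Dynamic modelling and causality. *Scand. Actuar. J.*, 177-90.

Amblard, P.-O. & Michel, O.J.J. (2013). The relation between Granger causality and directed information theory: a review. *Entropy* **15**, 113-43.

Andersen, P.K., Borgan, Ø., Gill, R.D. & Keiding, N. (1993). *Statistical models based on counting processes.* Springer, New York.

Chamberlain, G. (1982). The general equivalence of Granger and Sims causality. *Econometrica* **50**, 569-81.

Derpich, M.S. & Østergaard, J. (2021). Directed data-processing inequalities for systems with feedback. *Entropy* **23**, 533.

Didelez, V. (2006). Asymmetric separation for local independence graphs. *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence.* arXiv:1206.6841.

Didelez, V. (2008). Graphical models for marked point processes based on local independence. *J. Roy. Statist. Soc. Ser. B* **70**, 245-64.

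Gouriéroux, C., Monfort, A. & Renault, E. (1987). Kullback causality measures. *Annales d'Économie et de Statistique* **6/7**, 369-410.

Kenig, B. (2021). Approximate implication with d-separation. *Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence.*

Kramer, G. (1998). *Directed information for channels with feedback.* PhD thesis, ETH Zürich.

Li, C.T. (2021). An automated theorem proving framework for information-theoretic results. arXiv:2101.12370.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235-57. Springer, Berlin.

Manten, G., Casolo, C., Mogensen, S.W. & Kilbertus, N. (2025). An asymmetric independence model for causal discovery on path spaces. arXiv:2503.09859.

Massey, J.L. (1990). Causality, feedback and directed information. *Proc. Int. Symp. Information Theory and its Applications*, 303-5.

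Massey, J.L. & Massey, P.C. (2005). Conservation of mutual and directed information. *Proc. IEEE Int. Symp. Information Theory*, 157-8.

Mogensen, S.W. (2023). Faithful graphical representations of local independence. arXiv:2310.13796.

Mogensen, S.W., Malinsky, D. & Hansen, N.R. (2018). Causal learning for partially observed stochastic dynamical systems. *Proceedings of the 34th Conference on Uncertainty in Artificial Intelligence.*

Schreiber, T. (2000). Measuring information transfer. *Phys. Rev. Lett.* **85**, 461-4.

Schweder, T. (1970). Composable Markov processes. *J. Appl. Prob.* **7**, 400-10.

Sims, C.A. (1972). Money, income, and causality. *Amer. Econ. Rev.* **62**, 540-52.

Spinney, R.E., Prokopenko, M. & Lizier, J.T. (2017). Transfer entropy in continuous time, with applications to jump and neural spiking processes. *Phys. Rev. E* **95**, 032319.

Studený, M. (2005). *Probabilistic conditional independence structures.* Springer, London.

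Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26**, 305-21.

Yeung, R.W. (1997). A framework for linear information inequalities. *IEEE Trans. Inform. Theory* **43**, 1924-34.

Zhang, Z. & Yeung, R.W. (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inform. Theory* **43**, 1982-6.

Zhang, Z. & Yeung, R.W. (1998). On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* **44**, 1440-52.
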